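\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cr}{\mathcal{C}_\rho}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\title{Symmetric Objectives Admit Iterative Algorithms\\
Faster Than the Triple Momentum Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly convex functions with condition number $\kappa$, the triple momentum method converges at the rate $1-1/\sqrt\kappa$, which cannot be improved in high dimension. We ask whether this rate remains optimal when the objective is symmetric about its unknown minimizer. It does not. For every $\kappa>1$ we construct a linear time-invariant algorithm with a strictly better rate in all dimensions, and for large $\kappa$ the rate is at most $1-1.02/\sqrt\kappa$. The certificate is a Zames--Falb multiplier with a negative anticausal coefficient. We also bound the true worst-case rate, over all dimensions, of every linear time-invariant algorithm that has finite memory and acts identically on each coordinate. This rate is at least $1-\sqrt{7/(6\kappa)}$, and we determine its optimal value exactly for $\kappa\le10$. Finally, we leave this class of algorithms. Given a bound on the initial distance, one extra gradient at a random point lets a periodic-stepsize method come arbitrarily close to the rate for quadratics, $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, with high probability. In this last result the stepsizes and constants depend on the dimension.
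\end{abstract}

\section{Introduction}\label{sec:intro}

Consider minimizing a function $f:\R^d\to\R$ from evaluations of its gradient. Suppose that $f$ is $m$-strongly convex, that $\grad f$ is $L$-Lipschitz, and that $\kappa:=L/m>1$. The distance to the minimizer $x^\star$ can then be made to decay geometrically. Two benchmark rates are
\[
\rho_{\rm TM}:=1-\frac1{\sqrt\kappa}
\qquad\text{and}\qquad
\rho_{\rm Q}:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The \emph{triple momentum method}~\cite{tmm} attains the first on all such functions. Chebyshev iteration~\cite{young} attains the second on quadratics.

Lessard and Seiler~\cite{ls} proposed to fix an integral quadratic constraint (IQC) for $\grad f$ and to optimize the certified rate over all linear time-invariant (LTI) algorithms. With the off-by-one IQC of~\cite{lrp}, they recovered $\rho_{\rm TM}$ numerically. Scherer and Ebenbauer~\cite{se} proved that longer causal multipliers do no better. Drori and Taylor~\cite{dt} proved that no deterministic first-order method beats $\rho_{\rm TM}$ in high dimension.

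The Zames--Falb multipliers written down in~\cite[\S5]{ls}, however, have coefficients of both signs at lags of both signs. Negative coefficients are valid when the nonlinearity is odd~\cite{zf,wb}, that is, when
\begin{equation}\label{eq:sym}
f(x^\star+x)=f(x^\star-x)\qquad\text{for all }x\in\R^d .
\end{equation}
Let $\Ev$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient, in any dimension, that satisfy~\eqref{eq:sym}. The symmetry~\eqref{eq:sym} holds for quadratics, for any even loss applied to the residual of a consistent linear system, and for the population risk of linear regression with an even loss and independent symmetric noise. \emph{Can an algorithm profit from this symmetry without knowing its center?} We are not aware of an earlier treatment of this question.

\paragraph{Main contributions.}
Let $\rho^\star(\kappa)$ be the infimum of the worst-case rates on $\Ev$ of the algorithms considered in~\cite{ls}, namely finite-state LTI systems that act identically on each coordinate. These are true rates, not certified ones. We prove the following.
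\begin{itemize}
\item For every $\kappa>1$, we have $1-\sqrt{7/(6\kappa)}\le\rho^\star(\kappa)<\rho_{\rm TM}$. The upper bound comes from an explicit algorithm.
\item For all large $\kappa$, we have $1.02\le\sqrt\kappa\,(1-\rho^\star(\kappa))\le1.066$.
\item For $\kappa\le10$, we determine $\rho^\star(\kappa)$ exactly. For $\kappa\le4.27$ it is the solution of
\begin{equation}\label{eq:closed}
\kappa=\frac{1+\rho}{1-\rho}\cdot\frac{1+\rho^2+\sqrt{1+6\rho^2+\rho^4}}{2}.
\end{equation}
\item In each fixed dimension, given a bound on $\norm{x_0-x^\star}$, a randomized method with periodic stepsizes attains any prescribed rate above $\rho_{\rm Q}$ with high probability.
\end{itemize}
We do not determine $\rho^\star(\kappa)$ exactly for $\kappa>10$.

Several ingredients come from earlier work. Noncausal multipliers for convergence rates were developed in~\cite{freeman,zsc,mse}, and the pair of weighted conditions we use is the signed version of the one in~\cite{mse}. The reduction of algorithm design to analytic interpolation follows the gain-margin viewpoint of~\cite{ups}. Our passage from infeasible multipliers to slow rotating trajectories adapts an idea used for stability in~\cite{ks} and for Nesterov's method in~\cite{ps}.

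Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:algo} eliminates the algorithm and leaves an exact optimization problem over multipliers. Sections~\ref{sec:fast} and~\ref{sec:bounds} bound its value from below and from above. Section~\ref{sec:random} treats the randomized method, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean and $(x)_+:=\max(x,0)$. For a rate $\rho\in(0,1)$ we write $r:=\rho^2$. Transfer functions are expressed in $z$ or in the scaled delay $w:=\rho/z$.

\paragraph{Interpolation.}
Take $x^\star=0$ and $f(0)=0$. Split each point as $y=u+v$, where
\begin{equation}\label{eq:uv}
u:=\frac{\grad f(y)-my}{L-m},\qquad v:=\frac{Ly-\grad f(y)}{L-m}.
\end{equation}
The first lemma is the symmetric form of the interpolation theorem of~\cite{thg}.

\begin{lem}\label{lem:interp}
A family $(u_k,v_k)$ arises through~\eqref{eq:uv} from some $f\in\Ev$ with $x^\star=0$ if and only if there are numbers $h_k,h_k^*\ge0$ such that
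\begin{equation}\label{eq:interp}
\ip{u_k}{v_k}=h_k^*+h_k
\quad\text{and}\quad
|\ip{u_k}{v_j}|\le h_k^*+h_j\qquad\text{for all }j,k.
\end{equation}
\end{lem}

\begin{proof}
Put $\psi:=(f-\frac m2\norm\cdot^2)/(L-m)$. Then $f\in\Ev$ with $x^\star=0$ exactly when $\psi$ is even and convex with $1$-Lipschitz gradient. By~\cite{moreau}, such $\psi$ with $\psi(0)=0$ are exactly the Moreau envelopes of even closed convex functions $h$ with $h(0)=0$. Moreover, $u=\grad\psi(u+v)$ is equivalent to $u\in\partial h(v)$.

Given $f$, take $h_k=h(v_k)$ and $h_k^*=h^*(u_k)$, and apply the Fenchel--Young inequality to $u_k$ and $\pm v_j$. Conversely, given~\eqref{eq:interp}, take $h(v):=\sup_k(|\ip{u_k}{v}|-h_k^*)_+$. Then $h(v_k)=h_k=\ip{u_k}{v_k}-h_k^*$, so $u_k\in\partial h(v_k)$.
\end{proof}

\paragraph{Wiener--Hopf factorization.}
Let $M(w)=1-\sum_{n\in\mathbb Z}c_nw^n$ have real coefficients with $\sum|c_n|<1$. Expand $\log M=\sum\ell_nw^n$ on $|w|=1$. Then
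\begin{equation}\label{eq:wh}
M(w)=\gamma\,M_+(w)\,M_-(1/w),\qquad
\gamma:=e^{\ell_0},\qquad
M_\pm(w):=\exp\sum_{n\ge1}\ell_{\pm n}w^n .
\end{equation}
This is the only such factorization in which $M_\pm$ are absolutely summable power series that equal $1$ at the origin and have no zeros in the closed unit disc. The factors have a classical description by paths.

\begin{lem}[{\cite[\S XVIII.3]{feller}}]\label{lem:ladder}
Give a path on $\mathbb Z$ that starts at $0$ and takes steps $n_1,\dots,n_k$, with $k\ge1$, the weight $\prod_ic_{n_i}w^{n_i}$. Then
\[
1-M_+(w),\qquad 1-M_-(1/w),\qquad 1-\gamma M_-(1/w)
\]
are the total weights of the paths stopped at the first positive time they lie in $\{n>0\}$, $\{n<0\}$ and $\{n\le0\}$, respectively.
\end{lem}

These identities are usually stated for $c_n\ge0$. They are identities between absolutely convergent power series in the $c_n$, so they hold for all signs. We will use one consequence repeatedly. Suppose $\sum|c_n|w_0^n\le\theta\le1$ for some $w_0>0$. The numbers $|c_n|w_0^n$ then define a random walk with killing, so the paths stopped on first entering any given set have total absolute weight at most $\theta$ at $w_0$. In particular,~\eqref{eq:wh} also holds at $w_0$.

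\paragraph{Quantitative differentiation.}
Section~\ref{sec:random} needs the fact that a Lipschitz map is nearly affine at most locations and scales. The scalar Carleson estimate, applied to each coordinate, gives the following form.

\begin{lem}[\cite{dorronsoro,ds}]\label{lem:diff}
For every $d$ and $\epsilon>0$ there is a number $N$ with the following property. Let $F:\R^d\to\R^d$ be $1$-Lipschitz, and let $p$ be uniformly distributed in a ball of radius $t_0$. Call a radius $t\in\{t_0,t_0/2,t_0/4,\dots\}$ \emph{bad} if no affine map is within $\epsilon t$ of $F$ throughout the ball of radius $t$ about $p$. Then the expected number of bad radii is at most $N$.
\end{lem}

\section{Eliminating the algorithm}\label{sec:algo}

As in~\cite{ls}, an \emph{LTI algorithm} is a real, rational, strictly proper, scalar transfer function $G(z)$ with a pole at $z=1$. It is run through a minimal realization that acts on each coordinate:
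\[
\xi_{k+1}=A\xi_k+B\grad f(y_k),\qquad y_k=C\xi_k .
\]
The pole provides an equilibrium $\xi^\star$ with $C\xi^\star=x^\star$, so we may translate $x^\star$ to $0$. The algorithm \emph{has rate} $\rho$ if $\norm{y_k-x^\star}=O(\rho^k)$ for every $f\in\Ev$ and every $\xi_0$.

\paragraph{Loop transformation.}
In the variables~\eqref{eq:uv}, the algorithm reads
\begin{equation}\label{eq:loop}
v=e-Pu,\qquad P:=\frac{1-LG}{1-mG},\qquad e_k:=C(A+mBC)^k\xi_0 .
\end{equation}
As a function of $w$, it satisfies $P(0)=1$ and $P(\rho)=\kappa$. Conversely, any real rational $P$ with these two values defines an algorithm $G=(1-P)/(L-mP)$ of the same degree.

\paragraph{Multipliers.}
We use $M(w)=1-\sum_{n\ne0}c_nw^n$ with coefficients in
\begin{equation}\label{eq:class}
\Cr:=\Bigl\{c\ :\ \sum_{n\ne0}|c_n|\rho^{-n}\le1\ \text{ and }\ \sum_{n\ne0}|c_n|\rho^{n}\le1\Bigr\}.
\end{equation}
Every $c\in\Cr$ has $\sum|c_n|\le2/(\rho+\rho^{-1})<1$. The set $\Cr$ is convex. It is compact in $\ell^1$ because it is closed and its tails are uniformly small. Since $c=0$ is strictly feasible, Lagrange duality gives, for every bounded real sequence $(R_n)$,
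\begin{equation}\label{eq:dual}
\max_{c\in\Cr}\sum_{n\ne0}c_nR_n
=\min\bigl\{\alpha+\beta\ :\ \alpha,\beta\ge0,\ |R_n|\le\alpha\rho^{-n}+\beta\rho^n\text{ for all }n\ne0\bigr\}.
\end{equation}
Define
\begin{equation}\label{eq:kstar}
\kappa^\star(\rho):=\frac{1+\rho}{1-\rho}\,\max_{c\in\Cr}\frac{M_-(\rho)}{M_+(\rho)} .
\end{equation}

\begin{thm}\label{thm:exact}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $\kappa<\kappa^\star(\rho)$, some LTI algorithm satisfies $\norm{y_k-x^\star}\le K\rho^k\norm{\xi_0-\xi^\star}$ on $\Ev$, with $K$ independent of $f$ and $d$.
\item[(b)] If $\kappa>\kappa^\star(\rho)$, no LTI algorithm has a rate smaller than $\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Truncate a maximizer in~\eqref{eq:kstar} to obtain a finitely supported $c\in\Cr$ whose value still exceeds $\kappa$. Its factors $M_\pm$ are polynomials. Put
\begin{equation}\label{eq:P}
P(w):=\frac{1+tw}{1-tw}\cdot\frac{M_-(w)}{M_+(w)},
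\end{equation}
with $t\in(0,1)$ chosen so that $P(\rho)\ge\kappa$. After enlarging $L$, we may assume $P(\rho)=\kappa$. On the unit circle, $MP=\gamma|M_-|^2(1+tw)/(1-tw)$. Hence $\operatorname{Re}MP\ge\epsilon$ there for some $\epsilon>0$.

Write $\bar u_k:=\rho^{-k}u_k$, and likewise for the other signals, all of which are zero for $k<0$. On these signals $w$ acts as the unit delay. Lemma~\ref{lem:interp} gives
\[
|\ip{\bar u_k}{\bar v_{k-n}}|\le\rho^{n}\,\rho^{-2k}h_k^*+\rho^{-n}\,\rho^{-2(k-n)}h_{k-n}.
\]
Suppose $\bar y\in\ell^2$. Multiplying by $|c_n|$, summing over $k$ and $n$, and using~\eqref{eq:class} yields the IQC $\ip{\bar u}{M\bar v}\ge0$. Substituting~\eqref{eq:loop} gives $\epsilon\norm{\bar u}^2\le2\norm{\bar u}\norm{\bar e}$. Since $\bar y=\bar e+(1-P)\bar u$, we obtain $\norm{\bar y}\le K_0\norm{\bar e}$, where $K_0$ depends only on $P$ and $\epsilon$.

We remove the assumption $\bar y\in\ell^2$ by the homotopy of~\cite{mr}. Replace $\psi$ by $\tau\psi$ for $\tau\in[0,1]$, which stays in the class, and allow an arbitrary input $\bar e\in\ell^2$. At $\tau=0$ the solution is in $\ell^2$. If this holds at $\tau$ for all inputs, then by causality the bound with $K_0$ holds on every finite horizon. A solution at $\tau'$ is a solution at $\tau$ with an extra input of norm at most $|\tau'-\tau|\,\norm{1-P}_\infty\norm{\bar y}$ on that horizon. It therefore lies in $\ell^2$ when $|\tau'-\tau|\,\norm{1-P}_\infty K_0\le\frac12$. Finitely many such steps reach $\tau=1$.

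Finally, $P$ has no poles in $|w|\le1$, so $A+mBC$ has spectral radius below $\rho$. Thus $\norm{\bar e}$ is at most a constant times $\norm{\xi_0}$.

(b) Suppose an algorithm has a rate smaller than $\rho$. Taking $f=\frac m2\norm\cdot^2$ and using observability shows that $A+mBC$ has spectral radius below $\rho$. So $P$ is analytic on the closed unit disc.

We claim that $\operatorname{Re}MP\ge0$ on the circle for some $c\in\Cr$. Otherwise, the minimax theorem gives a probability measure $\nu$ on the circle with $\max_{c\in\Cr}\int\operatorname{Re}MP\,d\nu<0$. The integrands are equicontinuous, so we may take $\nu=\sum_{i=1}^I\nu_i\delta_{w_i}$. Put $R_n:=-\operatorname{Re}\int w^nP\,d\nu$. Then $\sum c_nR_n<R_0$ on $\Cr$. By~\eqref{eq:dual}, after increasing $\alpha$, there are $\alpha,\beta\ge0$ with $R_0=\alpha+\beta$ and $|R_n|\le\alpha\rho^{-n}+\beta\rho^n$ for all $n$.

Set $z_i:=\rho/w_i$, and define vectors in $\mathbb C^I=\R^{2I}$ by
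\[
u_k:=\bigl(\sqrt{\nu_i}\,z_i^k\bigr)_i,\qquad v_k:=\bigl(-P(w_i)\sqrt{\nu_i}\,z_i^k\bigr)_i .
\]
Then $\ip{u_k}{v_j}=\rho^{k+j}R_{k-j}$, so~\eqref{eq:interp} holds with $h_k=\alpha\rho^{2k}$ and $h_k^*=\beta\rho^{2k}$. Hence these vectors come from some $f\in\Ev$. The points $y_k=u_k+v_k$ form a trajectory of the algorithm on $f$: the state in the $i$th complex coordinate is $(L-m)(z_i-A-mBC)^{-1}B\sqrt{\nu_i}\,z_i^k$. But $\norm{y_k}\ge\norm{u_k}=\rho^k$, a contradiction. This proves the claim.

For this $c$, the function $F:=PM_+/M_-$ is analytic in the disc and continuous up to the circle, where $MP=\gamma|M_-|^2F$. So $\operatorname{Re}F\ge0$ and $F(0)=1$. Harnack's inequality gives $F(\rho)\le(1+\rho)/(1-\rho)$, and therefore $\kappa\le\kappa^\star(\rho)$.
\end{proof}

\paragraph{Discussion.}
Lemma~\ref{lem:ladder} at $w_0=1/\rho$ gives $M_+(\rho)\ge1-r$. If $c$ is causal or nonnegative, it also gives $M_-(\rho)\le1$. Such multipliers reach at most $\kappa=(1-\rho)^{-2}$, which is the triple momentum rate. Any improvement needs both a negative coefficient and an anticausal one.

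\section{Algorithms faster than triple momentum}\label{sec:fast}

We keep the single causal lag of the off-by-one multiplier and add negative anticausal coefficients. Let $s\in[0,1]$ and $q_1,q_2,\ldots\ge0$ satisfy
\begin{equation}\label{eq:lp}
\sum_{n\ge1}q_n(1+s^n)\le1-s,\qquad
\sum_{n\ge1}q_n(r^{-n}+s^n)\le1-rs .
\end{equation}
Define
\begin{equation}\label{eq:factors}
M_+(w):=1-\rho sw,\qquad
M_-(w):=1+\sum_{j\ge1}\Bigl(\sum_{n\ge j}q_ns^{n-j}\Bigr)(w/\rho)^j .
\end{equation}
Multiplying out gives
\[
M_+(w)M_-(1/w)=\Bigl(1-\sum_nq_ns^n\Bigr)-\rho sw+\sum_nq_n(\rho w)^{-n}.
\]
The constant term is positive. Divide by it and call the result $M$. Then~\eqref{eq:lp} says precisely that the coefficients of $M$ lie in $\Cr$. Both $M$ and $M_+$ have winding number zero, so $M_-$ has no zeros in the closed disc, and~\eqref{eq:factors} gives the factors in~\eqref{eq:wh}. Therefore
\begin{equation}\label{eq:k1}
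\kappa^\star(\rho)\ \ge\ \kappa_1(\rho):=\frac{1+\rho}{1-\rho}\,
\sup_{(s,q)\text{ satisfying }\eqref{eq:lp}}
\frac{1+\sum_nq_n(1+s+\dots+s^{n-1})}{1-rs}.
\end{equation}
For fixed $s$, this is a linear program with two constraints. They are the cases $x=1$ and $x=r$ of the inequality $\sum q_n(x^{-n}+s^n)+xs\le1$, whose left side is convex in $x$. So the feasible set grows with $\rho$, and $\kappa_1$ is strictly increasing.

\begin{thm}\label{thm:fast}
For every $\kappa>1$ we have $\rho^\star(\kappa)<1-1/\sqrt\kappa$. For all sufficiently large $\kappa$ we have $\rho^\star(\kappa)\le1-1.02/\sqrt\kappa$.
\end{thm}

\begin{proof}
Use a single nonzero coefficient, $q_n=(1-s)/(1+s^n)$. This is feasible when
\begin{equation}\label{eq:one}
(1-s)(r^{-n}+s^n)\le(1-rs)(1+s^n),
\end{equation}
and it then gives
\begin{equation}\label{eq:gain}
(1-\rho)^2\kappa_1(\rho)\ \ge\ \frac{2(1-r)}{(1-rs)(1+s^n)} .
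\end{equation}

Take $\rho=\rho_{\rm TM}$ and $n>2r/(1-r)$. At $s=1$, inequality~\eqref{eq:one} is strict, the right side of~\eqref{eq:gain} equals $1$, and its derivative in $s$ is $r/(1-r)-n/2<0$. So for $s$ slightly below $1$, inequality~\eqref{eq:one} is strict and the bound~\eqref{eq:gain} on $\kappa_1(\rho)$ exceeds $\kappa$. Both facts persist when $\rho$ is decreased slightly. Theorem~\ref{thm:exact}(a) gives the first claim.

For the second claim, write $\rho=e^{-\epsilon}$ and take $n=\lceil1.6/\epsilon\rceil$ and $s=e^{-0.15\epsilon}$. As $\epsilon\to0$, the two sides of~\eqref{eq:one}, divided by $\epsilon$, tend to
\[
0.15\,(e^{3.2}+e^{-0.24})=3.797\ldots
\qquad\text{and}\qquad
2.15\,(1+e^{-0.24})=3.841\ldots
\]
Hence~\eqref{eq:one} holds for small $\epsilon$, and the right side of~\eqref{eq:gain} has a limit greater than $4/3.842>1.02^2$. Thus $\kappa<\kappa_1(1-1.02/\sqrt\kappa)$ for large $\kappa$.
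\end{proof}

\paragraph{Discussion.}
The algorithm in this proof has at most $n+1$ states. It is $G=(1-P)/(L-mP)$ with
\[
P=\frac{z+t\rho}{z-t\rho}\cdot\frac{z}{z-\rho^2s}
\Bigl(1+\frac{1-s}{1+s^n}\sum_{j=1}^ns^{n-j}z^{-j}\Bigr),
\]
where $t$ is chosen so that $P=\kappa$ at $z=1$. The limit $s=t=1$ is the triple momentum method. The new factor is a moving average, which for large $\kappa$ spans about $1.6\sqrt\kappa$ iterations.

The constant in Theorem~\ref{thm:exact}(a) does not depend on $f$ or $d$. Hence the oracle lower bound of~\cite{dt} fails on $\Ev$ for every $\kappa>1$.

\section{Bounds over all LTI algorithms}\label{sec:bounds}

We now bound~\eqref{eq:kstar} from above. We have no concavity to rely on, so we work with necessary conditions at a global maximizer.

\begin{thm}\label{thm:bounds}
\begin{enumerate}
\item[(a)] If $\rho\le0.684$, then $\kappa^\star(\rho)=\kappa_1(\rho)$. Hence $\rho^\star(\kappa)=\inf\{\rho:\kappa_1(\rho)>\kappa\}$ for $1<\kappa\le10$.
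\item[(b)] If $\rho\le\frac12$, then $\kappa^\star(\rho)$ equals the right side of~\eqref{eq:closed}.
\item[(c)] For every $\rho\in(0,1)$ we have $(1-\rho)^2\kappa^\star(\rho)\le\frac76$. Hence $\rho^\star(\kappa)\ge1-\sqrt{7/(6\kappa)}$. Moreover, $\limsup_{\kappa\to\infty}\sqrt\kappa\,(1-\rho^\star(\kappa))\le\sqrt{1+e^{-2}}<1.066$.
\end{enumerate}
\end{thm}

\paragraph{Signs of an optimal multiplier.}
Let $c$ be a maximizer in~\eqref{eq:kstar}. Put $\chi_n:=\sign(n)\rho^{|n|}$, with $\chi_0=0$, and write $1/M=\sum g_nw^n$. The quantity being maximized has logarithm $-\sum\ell_n\chi_n$. Its derivative with respect to $c_n$ is
\[
R_n:=\sum_jg_j\chi_{j+n},
\]
and we define $R_0$ by the same formula. Since $M\cdot(1/M)=1$,
\begin{equation}\label{eq:renewal}
R_j=\chi_j+\sum_nc_nR_{j+n}\qquad\text{for all }j\in\mathbb Z .
\end{equation}

Because $\Cr$ is convex, $c$ also maximizes the linear functional in~\eqref{eq:dual}. So there is a sequence $V_n=\alpha\rho^{-n}+\beta\rho^n$, with $\alpha,\beta\ge0$, such that
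\begin{equation}\label{eq:kkt}
|R_n|\le V_n\ \text{ for all }n,\qquad c_nR_n=|c_n|V_n\ \text{ for }n\ne0,\qquad R_0=V_0 .
\end{equation}
The last equality is~\eqref{eq:renewal} at $j=0$. By~\eqref{eq:class}, $\sum_n|c_n|V_{j+n}\le V_j$. If $c_j\ne0$, then~\eqref{eq:renewal} and~\eqref{eq:kkt} give
\[
\sign(c_j)\chi_j\ \ge\ V_j-\sum_n|c_n|V_{j+n}\ \ge\ 0 .
\]
We conclude that
\begin{equation}\label{eq:signs}
c_n\ge0\ \text{ for }n>0,\qquad c_n\le0\ \text{ for }n<0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(a)]
We show that $\sigma_n:=V_n-R_n$ is positive for $n\ge2$. By~\eqref{eq:kkt} and~\eqref{eq:signs}, this forces $c_n=0$ for $n\ge2$.

The coefficient $g_0$ is the mean of $\operatorname{Re}(1/M)$ on the circle, so $g_0>0$. The coefficient $g_{-j}$ is the total weight, at $w=1$, of all paths from $0$ to $-j$. Split each path at its first visit to $-j$, and bound the first part using $w_0=\rho$. This gives
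\[
|g_{-j}|\le\rho^jg_0\qquad(j\ge1).
\]

The expression $x_j-(\rho+\rho^{-1})x_{j+1}+x_{j+2}$ vanishes for $x=V$. For $x=\chi$ it equals $-1$ at $j=0$, equals $1$ at $j=-2$, and vanishes elsewhere. For $x=\sigma$ it therefore equals $g_{-j}-g_{-j-2}$. Put $[k]:=(\rho^{-k}-\rho^k)/(\rho^{-1}-\rho)$. Solving this recurrence from $\sigma_0=0$ and $\sigma_1\ge0$ gives, for $n\ge2$,
\begin{align*}
\sigma_n&=[n]\sigma_1+\sum_{j=0}^{n-2}[n-1-j]\,(g_{-j}-g_{-j-2})\\
&\ge[n-1]g_0+[n-2]g_{-1}-\sum_{j=2}^{n-1}(\rho^{j-n}+\rho^{n-j})g_{-j}-g_{-n}\\
&\ge g_0\,\rho^{2-n}(1-\varphi_n),
\qquad\text{where }\ \varphi_n:=\sum_{i=1}^{n-2}r^i+(n-1)r^{n-1}.
\end{align*}
The last step uses $[n-1]-\rho[n-2]=\rho^{2-n}$.

Each $\varphi_n$ increases with $r$, so it suffices to consider $r=0.468>0.684^2$. We have $\varphi_{n+1}-\varphi_n=r^{n-1}(2-n(1-r))$, so the largest term is $\varphi_4=r+r^2+3r^3<0.995$. Hence $\sigma_n>0$ for all $n\ge2$.

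It follows that $M_+(w)=M(w)/(\gamma M_-(1/w))$ contains no power of $w$ above the first. So $M_+=1-\rho sw$ with $s:=c_1/(\gamma\rho)\ge0$. Put $q_n:=-c_{-n}\rho^n/\gamma\ge0$. Expanding $M/(\gamma M_+)$ shows that $M_-$ is as in~\eqref{eq:factors}. The conditions~\eqref{eq:class} then become~\eqref{eq:lp}, which also forces $s\le1$. Thus $\kappa^\star(\rho)=\kappa_1(\rho)$.

For $\kappa\le10$, the proof of Theorem~\ref{thm:fast} shows that the infimum in (a) is below $1-1/\sqrt{10}<0.684$. It equals $\rho^\star(\kappa)$ by Theorem~\ref{thm:exact} and the strict monotonicity of $\kappa_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(b)]
Let $E$ be the positive root of $E^2=(1+r)E+r$. This is the second factor in~\eqref{eq:closed}, and $1+r\le E\le1.43$ for $r\le\frac14$. By part (a), we must show that the supremum in~\eqref{eq:k1} is $E$. The choice $s=1/E$, with $q_1=(1-s)/(1+s)$ as the only nonzero coefficient, gives equality in both constraints and has value $E$.

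For the reverse inequality, fix $s\in[0,1]$ and weight the two constraints in~\eqref{eq:lp} by
\[
\mu_1:=\frac{1-\mu_2(r^{-1}+s)}{1+s},\qquad
\mu_2:=\frac{r\,(2-E-rs)}{(1-r)(1+rs/E)} .
\]
Since $2-E-r\ge0.32\ge r+r^2$, we have $\mu_2\ge r^2/(1-r)$. Since $(2-E-rs)(1+rs)\le2-E\le1-r$, we have $\mu_1\ge0$. The equation for $E$ gives
\[
1+\mu_1(1-s)+\mu_2(1-rs)=E(1-rs).
\]
It remains to check that
\[
1+s+\dots+s^{n-1}\le\mu_1(1+s^n)+\mu_2(r^{-n}+s^n)\qquad\text{for all }n\ge1 .
\]
For $n=1$ this is an equality. For $n=2$ the right side equals
\[
\frac{1+s^2}{1+s}+\mu_2\Bigl(\frac{1-r}{r^2}+\frac{1-r}{r}\cdot\frac{s(1-s)}{1+s}\Bigr)\ \ge\ s+1 .
\]
For $n\ge3$ it is at least $r^{2-n}\ge4^{n-2}\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(c)]
By~\eqref{eq:signs}, we can write $M=1-a(w)+b(1/w)$, where $a$ and $b$ are power series with nonnegative coefficients and no constant term. Put $\delta:=b(\rho)$. The first condition in~\eqref{eq:class} gives $a(1/\rho)\le1-\delta$, so
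\begin{equation}\label{eq:a}
1-a(\rho)\ge1-r+r\delta .
\end{equation}

\emph{The causal factor.} Write $M=(1-a)(1+X)$ with $X(w):=b(1/w)/(1-a(w))$. The coefficients of $X$ are nonnegative, $X(1)<1$, and $\theta:=X(\rho)\le1$. By uniqueness, the factorization of $1+X$ is $\gamma\,\frac{M_+(w)}{1-a(w)}\,M_-(1/w)$. Evaluating it at $w_0=\rho$ gives
\[
1+\theta=\frac{M_+(\rho)}{1-a(\rho)}\,\gamma M_-(1/\rho).
\]
Lemma~\ref{lem:ladder}, applied to $1+X$, bounds both $M_-(1/\rho)$ and $\gamma M_-(1/\rho)$ by $1+\theta$. Therefore
\begin{equation}\label{eq:plus}
M_+(\rho)\ge(1-a(\rho))\max(1,1/\gamma).
\end{equation}

\emph{The anticausal factor.} Write $M_-=1+\sum_{j\ge1}\lambda_jw^j$ and $1/M_+=\sum_{i\ge0}U_iw^i$. Lemma~\ref{lem:ladder} at $w_0=\rho$ gives $\sum|\lambda_j|\rho^{-j}\le1$. At $w_0=1/\rho$ it gives the same bound for the coefficients of $1-M_+$, and then $|U_i|\le\rho^i$ by induction. Comparing coefficients of $w^{-j}$ in $\gamma M_-(1/w)=M(w)/M_+(w)$ yields
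\begin{equation}\label{eq:atoms}
\gamma|\lambda_j|\rho^j\le\sum_{n\ge j}|c_{-n}|\rho^n\le\delta .
\end{equation}
For $t>0$, put $W:=\sum_{j\ge1}(1-tr^{-j})_+$. Then
\[
M_-(\rho)\le1+t\sum_j|\lambda_j|\rho^{-j}+\sum_j|\lambda_j|\rho^j(1-tr^{-j})_+\le1+t+\delta W/\gamma .
\]
Combining this with~\eqref{eq:a} and~\eqref{eq:plus}, we obtain
\begin{equation}\label{eq:ratio}
(1-\rho)^2\kappa^\star(\rho)=(1-r)\frac{M_-(\rho)}{M_+(\rho)}
\le(1-r)\frac{1+t+\delta W}{1-r+r\delta}
\le\max\Bigl\{1+t,\ \frac{1-r}{r}W\Bigr\}.
\end{equation}

\emph{Choice of $t$.} Take $t=\frac16$. If $W=0$ we are done. Otherwise, let $W$ have $n\ge1$ positive terms, and put $x:=n(1-r)/r$. Then
\[
\frac{1-r}rW=x-\frac16\,(r^{-n-1}-r^{-1}).
\]
Since $r^{-1}=1+x/n$, the binomial theorem gives
\[
r^{-n-1}-r^{-1}\ge x+\frac{1+1/n}{2}x^2+\frac{1-1/n^2}{6}x^3
\ge\min\Bigl\{x+x^2,\ x+\frac{x^2}2+\frac{x^3}6\Bigr\},
\]
where the second step uses concavity in $1/n\in[0,1]$. Both entries of the minimum exceed $6x-7$ for $x\ge0$. For the first, the difference is $x^2-5x+7>0$. For the second, the difference is smallest at $x=\sqrt{11}-1$, where it exceeds $0.17$. Hence $\frac{1-r}rW\le\frac76$, and~\eqref{eq:ratio} is at most $\frac76$.

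Now take $t=e^{-2}$ and let $r\to1$. Then $\frac{1-r}rW\to\int_0^2(1-e^{x-2})\,dx=1+e^{-2}$, so $\limsup_{\rho\to1}(1-\rho)^2\kappa^\star(\rho)\le1+e^{-2}$. Both claims about $\rho^\star$ follow from Theorem~\ref{thm:exact}(b).
\end{proof}

\paragraph{Discussion.}
In the range of part (b), an optimal multiplier has only the lags $\pm1$. So two states, the same number as in the triple momentum method, suffice to approach the optimal LTI rate. For example, the optimal rate is $\frac12$ at $\kappa=4.276\ldots$, where $\rho_{\rm TM}=0.516\ldots$

It is essential that~\eqref{eq:class} consists of two separate conditions. In our scaling, the class displayed in~\cite[\S5]{ls} imposes the single stronger condition $\sum|c_n|\rho^{-|n|}\le1$, and that class certifies nothing beyond triple momentum. Indeed, the proof of~\eqref{eq:signs} applies to a maximizer over it, with $V_n=\alpha\rho^{-|n|}$. Put $\delta':=b(1/\rho)$. The stronger condition gives $1-a(\rho)\ge1-r+r\delta'$. By~\eqref{eq:atoms},
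\[
\gamma\sum_j|\lambda_j|\rho^j\le\delta'\max_nnr^n\le\frac{r\delta'}{1-r}.
\]
With~\eqref{eq:plus}, this gives $M_-(\rho)/M_+(\rho)\le1/(1-r)$, which is the off-by-one value.

\section{Reflection through a random point}\label{sec:random}

Theorem~\ref{thm:bounds} limits the gain of LTI algorithms to a few percent for large $\kappa$. In fixed dimension, a different use of the symmetry gains a factor of two. Fix a point $p$, evaluate $\grad f(p)$ once, and define
\[
\Phi(x):=\tfrac12\bigl(\grad f(2x-p)+\grad f(p)\bigr).
\]
Each value of $\Phi$ costs one new gradient. The map $\Phi$ is the $L$-Lipschitz gradient of an $m$-strongly convex function. By~\eqref{eq:sym},
\begin{equation}\label{eq:reflect}
\Phi(x^\star+x)=\tfrac12\bigl(\grad f(p)-\grad f(p-2x)\bigr).
\end{equation}
So $\Phi$ vanishes at $x^\star$, and its behavior near $x^\star$ is that of $\grad f$ near $p$, a point that we are free to choose.

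\begin{thm}\label{thm:random}
Fix $d$, $m$, $L$, a rate $\varrho\in(\rho_{\rm Q},1)$, and $\eta\in(0,1)$. There are a periodic sequence $(\alpha_k)$ and constants $K$ and $\Lambda$, depending only on these data, with the following property. Let $f\in\Ev$ be defined on $\R^d$, let $\norm{x_0-x^\star}\le D$, and draw $p$ uniformly from the ball of radius $\Lambda D$ about $x_0$. With probability at least $1-\eta$, the iterates $x_{k+1}=x_k-\alpha_k\Phi(x_k)$ satisfy
\[
\norm{x_k-x^\star}\le K\varrho^k\norm{x_0-x^\star}\qquad\text{for all }k .
\]
\end{thm}

\begin{proof}
Choose $n$ with $\theta:=3\rho_{\rm Q}^n<\varrho^n$. A \emph{block} consists of the $n$ Chebyshev stepsizes for $[m,L]$. They lie in $[1/L,1/m]$, and $\norm{\prod_k(I-\alpha_kH)}\le2\rho_{\rm Q}^n$ for every symmetric $H$ with spectrum in $[m,L]$~\cite{young}. Every step is a $\kappa$-Lipschitz map that fixes $x^\star$. So the error $\norm{x_k-x^\star}$ grows by a factor of at most $\Gamma:=\kappa^n$ within a block.

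\emph{Good and bad blocks.} Put $\delta:=m\rho_{\rm Q}^n/(4n\Gamma^2)$. Apply Lemma~\ref{lem:diff} to $\grad f/L$ with $t_0=\Lambda D$. Choose $\epsilon$ so small that, whenever $t$ is not bad, there is a symmetric $H$ with spectrum in $[m,L]$ such that
\[
\norm{\Phi(x^\star+x)-Hx}\le\delta t\qquad\text{for }\norm x\le t/2 .
\]
Such an $\epsilon$, depending only on $(d,m,L,\delta)$, exists by~\eqref{eq:reflect} and the Arzel\`a--Ascoli theorem. Indeed, after rescaling to $t=1$, any sequence of counterexamples with $\epsilon\to0$ would have a subsequence converging uniformly to an affine map. That map vanishes at $0$ and is the $L$-Lipschitz gradient of an $m$-strongly convex function, so it has the form $x\mapsto Hx$.

By Markov's inequality, with probability at least $1-\eta$ there are at most $N_0:=\lceil N/\eta\rceil$ bad radii. Assume this from now on. The number $N_0$ does not depend on $\Lambda$, so we may set $\Lambda:=(2\Gamma)^{N_0+1}$.

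Suppose a block starts with error $\Delta\in(0,(2\Gamma)^{N_0}D]$. Exactly one of the radii $t$ satisfies $\Delta\in I_t:=(t/(4\Gamma),\,t/(2\Gamma)]$, and the block stays within distance $t/2$ of $x^\star$. Call the block bad if $t$ is bad. If it is not bad, comparison with the linear iteration shows that its final error is at most
\[
2\rho_{\rm Q}^n\Delta+n\Gamma\delta t/m\le\theta\Delta .
\]
Thus a block can carry the error upward only across levels in $(t/(4\Gamma),\,t/2]$ with $t$ bad. These intervals have total logarithmic length at most $N_0\log(2\Gamma)$. So any run of consecutive blocks increases the error by a factor of at most $(2\Gamma)^{N_0}$. By induction, a run that starts with error at most $D$ stays in the range assumed for $\Delta$.

\emph{The schedule.} One period consists of $J$ blocks followed by $S$ steps of size $2/(L+m)$. Choose $S$ and then $J$ so that
\[
\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^S(2\Gamma)^{N_0}\le\frac12,
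\qquad \theta^J\le\varrho^{T},\quad\text{where }T:=Jn+S .
\]
A period without bad blocks multiplies the error by at most $\varrho^T$. In any other period, let $\Delta\in I_t$ be the error at the start of the first bad block. Then $\Delta$ is at most the error at the start of the period. The period ends with error at most $\Delta/2$, which lies below $I_t$.

Hence the errors at the starts of periods never increase, and each bad radius accounts for the first bad block of at most one period. So all but $N_0$ periods contract by $\varrho^T$. The claim follows with $K:=\kappa^T\varrho^{-(N_0+1)T}$.
\end{proof}

\paragraph{Discussion.}
The threshold $\rho_{\rm Q}$ is sharp for this type of guarantee, among all methods $x_{k+1}=x_k-\sum_{j\le k}\alpha_{kj}\Phi(x_j)$ with preassigned coefficients. For $f=\frac\lambda2\norm{x-x^\star}^2$ we have $\Phi=\grad f$ for every $p$. The error after $k$ steps is then multiplied by a polynomial in $\lambda$ of degree at most $k$ that equals $1$ at $0$. By Chebyshev's theorem, its maximum modulus on $[m,L]$ is at least $\rho_{\rm Q}^k$.

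Two earlier results are related in spirit. Van Scoy and Lessard~\cite{c2m} improve on $\rho_{\rm TM}$ asymptotically by assuming that $f$ is twice continuously differentiable. Altschuler and Parrilo~\cite{ap} reach $\rho_{\rm Q}$ with random stepsizes by assuming that $f$ is separable. Theorem~\ref{thm:random} needs neither assumption, but its constants are very large and depend on $d$.

\section{Concluding remarks}\label{sec:conclusion}

Symmetry about an unknown minimizer makes smooth strongly convex minimization strictly easier at every condition number. For LTI algorithms the gain is independent of the dimension and small. We found it exactly for $\kappa\le10$, and for large $\kappa$ it multiplies $1-\rho$ by a factor between $1.02$ and $1.066$. In fixed dimension, reflection through a random point closes the whole gap to the rate for quadratics.

Two questions remain open. We expect that $\kappa^\star(\rho)=\kappa_1(\rho)$ for all $\rho$, but we have proved it only for $\rho\le0.684$. We also do not know the best dimension-independent rate on $\Ev$ when time-varying, adaptive or randomized methods are allowed.

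\end{document}
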